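\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\C}{\mathcal{C}}

\title{An elementary error bound for the blind extraction\\ of equitable partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equitable partition of an unobserved graph can be estimated by clustering the leading eigenvectors of the sample covariance of graph signals.
Scholkemper and Schaub bounded the error of this estimate by combining an operator-norm perturbation theorem with a matrix concentration inequality.
We give a one-page proof of their theorem that needs neither tool.
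The error is controlled by the action of the covariance error on the structural eigenvectors alone.
This quantity is an average of independent Euclidean vectors, and its tail bound follows from the convexity of a single scalar function.
The resulting estimate has an explicit constant and is free of the logarithm of the number of nodes.
A short additional computation covers Gaussian signals, which the boundedness condition of the original theorem excludes.
\end{abstract}

\noindent\textbf{Index Terms---} Equitable partitions, graph signals, spectral clustering, sample covariance, concentration inequalities

\section{Introduction}

Large networks are often easier to understand once their nodes are grouped by the roles they play.
Equitable partitions (EPs) make this idea exact: nodes may share a class only if they are connected to every class in equal measure.
Such partitions give rise to invariant subspaces of the graph, and therefore leave a trace in dynamical processes on it~\cite{schaub2016}.

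Scholkemper and Schaub~\cite{ss} used this trace to recover the coarsest EP from the outputs of an unknown graph filter.
Their main result~\cite[Theorem~1]{ss} bounds the error of a spectral method for this task.
Its proof reduces the clustering error to a distance between projectors, changes norms by a lemma from~\cite{boutsidis} and an identity from~\cite{golub}, and derives an operator-norm $\sin\theta$ theorem by shifting the spectrum.
It then invokes a covariance estimation theorem~\cite[Section~5.6]{vershynin}.
This last step rests on the matrix Bernstein inequality, whose standard proof uses Lieb's concavity theorem~\cite{tropp}.

The question behind this note is the following: \emph{Does the error bound really require control of the whole covariance matrix in operator norm?}
It does not.
The covariance error only has to be small on the fixed subspace that encodes the partition, and on that subspace the Frobenius norm already has the right size.

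\medskip\noindent\textbf{Related work.}
The analysis in~\cite{ss} builds on that of Wai et al.~\cite{wai} for blind community detection; related problems are treated in~\cite{roddenberry,sst,martin}.
We know of no other proof of its main theorem.
The individual ideas used below are classical.
Our comparison of $k$-means costs is a shortened form of the one in~\cite{boutsidis,wai,ss}.
Bounding an eigenspace error by a residual goes back to Davis and Kahan~\cite{dk}; Yu, Wang and Samworth~\cite{yws} point out that applications usually give up this residual for a norm of the full perturbation.
Lemma~\ref{lem:cosh} is due to Pinelis and Sakhanenko~\cite{ps}.
Pinelis~\cite[Section~3]{pinelis} proves a martingale version by differentiating twice, whereas we use a chord inequality in the manner of Hoeffding~\cite{hoeffding}.
Zwald and Blanchard~\cite{zb} study principal subspaces through the Frobenius norm of the \emph{entire} covariance error, which is too large to give the rate needed here.
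The ambient dimension can also be removed from covariance bounds by refining matrix concentration~\cite{hkz,minsker}.

\medskip\noindent\textbf{Contributions and outline.}
Our contribution is a simpler route to~\cite[Theorem~1]{ss}: we keep the residual and show that it concentrates as an ordinary vector.
After recalling the model, we state a bound for bounded signals that implies the original one.
We then show that it also holds for Gaussian signals.
Complete proofs are given in the appendix, and they rely on none of the results cited above.

\section{Notation}

\noindent\textbf{Matrices.}
We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.
If $U,V\in\mathbb{R}^{n\times k}$ have orthonormal columns, Pythagoras' theorem gives
\begin{equation}\label{eq:sym}
\|(\I_n-UU^T)V\|_F^2=k-\|U^TV\|_F^2=\|(\I_n-VV^T)U\|_F^2 .
\end{equation}

\noindent\textbf{Partitions.}
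For a partition $\C$ of the nodes $\{1,\dots,n\}$, let $Q_\C$ be the orthogonal projector that replaces each entry of a vector by the mean over its class.
The $k$-means cost of $\C$ on the rows $U_{i,\_}$ of a matrix $U$ is
\[
F(\C,U)=\sum_{C\in\C}\sum_{i\in C}\Big\|U_{i,\_}-\frac1{|C|}\sum_{j\in C}U_{j,\_}\Big\|_2^2=\|(\I_n-Q_\C)U\|_F^2 .
\]

\noindent\textbf{Equitable partitions.}
Let $A$ be the adjacency matrix of an undirected graph.
A partition with class indicator matrix $H$ is \emph{equitable} if $AH=HA^\pi$ for some matrix $A^\pi$.
We denote the coarsest EP by $\C^*$, its number of classes by $k$, and its indicator matrix by $H$.
Scaling the columns of $H$ to unit length gives $\tilde H$, so that $Q_{\C^*}=\tilde H\tilde H^T$.
We assume $k<n$, as there is nothing to estimate otherwise.

\section{Equitable partitions and the covariance}

The signals considered in~\cite{ss} have the form
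\begin{equation}\label{eq:model}
y=\alpha f(A)\tilde Hx+(1-\alpha)z ,
\end{equation}
where $f$ is a polynomial, $\alpha\in[0,1]$, and $x\sim\mathcal N(0,\I_k)$ and $z\sim\mathcal N(0,\I_n)$ are independent.

\medskip\noindent\textbf{Structural eigenvectors.}
The symmetric matrix $A$ maps $\operatorname{span}(H)$ into itself.
This space therefore has an orthonormal basis $V_\EP=[v_1,\dots,v_k]$ of eigenvectors of $A$, called \emph{structural}.
We order them so that $f(A)v_i=\lambda_iv_i$ with $|\lambda_1|\ge\dots\ge|\lambda_k|$.
Since $\tilde H\tilde H^T=V_\EP V_\EP^T$, the covariance of $y$ is
\begin{equation}\label{eq:Sigma}
\Sigma=\E[yy^T]=\alpha^2\sum_{i=1}^k\lambda_i^2\,v_iv_i^T+(1-\alpha)^2\I_n .
\end{equation}
Let $\gamma_1\ge\dots\ge\gamma_n$ be its eigenvalues.
We assume $\Sigma\neq0$ and write $r=\Tr(\Sigma)/\|\Sigma\|_2$ for its effective rank.
All we need from the graph is
\begin{equation}\label{eq:facts}
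Q_{\C^*}=V_\EP V_\EP^T\qquad\text{and}\qquad \Sigma v_i=\gamma_iv_i\quad(i\le k).
\end{equation}

\noindent\textbf{The spectral method.}
From samples $y^1,\dots,y^s$ we form
\[
\hat\Sigma=\frac1s\sum_{\ell=1}^s y^\ell(y^\ell)^T,\qquad \Delta=\hat\Sigma-\Sigma .
\]
Let $\hat p_1,\dots,\hat p_n$ be orthonormal eigenvectors of $\hat\Sigma$, with eigenvalues $\hat\gamma_1\ge\dots\ge\hat\gamma_n\ge0$.
The estimate $\hat\C$ is obtained by running $k$-means on the rows of $\hat P_\EP=[\hat p_1,\dots,\hat p_k]$.
Its error is measured by $F(\hat\C,V_\EP)$, which vanishes for $\hat\C=\C^*$.

\section{Scenario I: Bounded signals}

The theorem of~\cite{ss} assumes that $k$-means is solved exactly, that $\|y\|_2^2\le K\,\E\|y\|_2^2$ almost surely, and that $\|\Delta\|_2+\delta\le\gamma_k-\hat\gamma_{k+1}$ for some $\delta>0$.
It asserts that, with probability at least $1-c$ and for a constant $\Theta$,
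\begin{equation}\label{eq:original}
\sqrt{F(\hat\C,V_\EP)}\le\frac{\sqrt{8k}\,\|\Sigma\|_2\,\Theta}{\delta}
\left(\sqrt{\frac{K^2r\log(n/c)}{s}}+\frac{K^2r\log(n/c)}{s}\right).
\end{equation}

A nonzero Gaussian vector is not almost surely bounded, so the boundedness condition cannot hold literally in the model~\eqref{eq:model}.
There are two natural readings: keep the condition and allow any distribution with second moment $\Sigma$, or keep the Gaussian model and drop the condition.
The argument in~\cite{ss} addresses the first reading.
We prove both, starting with the first.

\begin{theorem}\label{thm:main}
Let $y^1,\dots,y^s$ be independent copies of a random vector $y$ whose second moment $\E[yy^T]$ is the matrix $\Sigma$ in~\eqref{eq:Sigma}.
Assume the following:
\begin{enumerate}
\item $\hat\C$ minimizes $F(\,\cdot\,,\hat P_\EP)$ among the partitions with $k$ classes.
\item $\|y\|_2^2\le K\,\E\|y\|_2^2$ almost surely.
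\item $0<\delta\le\gamma_k-\hat\gamma_{k+1}$.
\end{enumerate}
Then, for every $c\in(0,1)$, with probability at least $1-c$,
\begin{equation}\label{eq:main}
\sqrt{F(\hat\C,V_\EP)}\le\frac{4\|\Sigma\|_2}{\delta}\sqrt{\frac{kKr\log(2/c)}{s}} .
\end{equation}
\end{theorem}

As in~\cite{ss}, conditions 1 and 3 involve the sample.
The precise meaning is that there is an event of probability at least $1-c$ on which~\eqref{eq:main} holds for all $\hat\C$ and $\delta$ satisfying them.

Theorem~\ref{thm:main} contains the original result.
Condition 3 is weaker than the original gap condition, and taking expectations in condition 2 shows that $K\ge1$.
As $n\ge2$, the bound~\eqref{eq:main} implies~\eqref{eq:original} with $\Theta=\sqrt2$, even without the second summand.
For $c\ge1$ there is nothing to prove.

The proof is in Section~\ref{sec:proof}.
Its starting point is the deterministic inequality
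\begin{equation}\label{eq:det}
\sqrt{F(\hat\C,V_\EP)}\le\frac2\delta\,\|\Delta V_\EP\|_F .
\end{equation}
Because $V_\EP$ does not depend on the sample, $\Delta V_\EP$ is an average of independent vectors in $\mathbb{R}^{nk}$.
Each has total variance at most $Kkr\|\Sigma\|_2^2$, which is precisely the scale of~\eqref{eq:main}.
Without the factor $V_\EP$, the same computation would give $Kr^2\|\Sigma\|_2^2$, and $r$ can be as large as $n$.
Keeping this factor is what makes matrix concentration unnecessary.

\section{Scenario II: Gaussian signals}

We now return to the model~\eqref{eq:model} itself.
Boundedness enters the proof of Theorem~\ref{thm:main} through one exponential moment, which can be estimated directly for Gaussian vectors.

\begin{proposition}\label{prop:gauss}
If $y$ is given by~\eqref{eq:model}, then Theorem~\ref{thm:main} holds without condition 2 and with $K=10$ in~\eqref{eq:main}.
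\end{proposition}

In particular, Gaussian signals satisfy~\eqref{eq:original} with $\Theta=\sqrt{20}$ and any $K\ge1$.
This extension is not needed for Theorem~\ref{thm:main}; its proof is in Section~\ref{sec:gauss}.

\section{Conclusion}

The error bound of Scholkemper and Schaub follows from a triangle inequality, the eigenvector equation, and the convexity of $\cosh\sqrt u$.
The argument uses the graph only through~\eqref{eq:facts}, so it applies whenever the class indicators of a partition span a leading eigenspace of the covariance.
It gives no sharp estimate of $\|\Delta\|_2$, and, like the original theorem, it takes the gap condition as a hypothesis.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textit{Theorem~\ref{thm:main}: Under conditions 1--3, the bound~\eqref{eq:main} holds with probability at least $1-c$.}

\begin{proof}
Write $V=V_\EP$, $U=\hat P_\EP$ and $R=(\I_n-UU^T)V$.

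\medskip\noindent\textbf{Reduction to $\Delta V$.}
By~\eqref{eq:sym}, \eqref{eq:facts} and condition 1, we have $\|R\|_F^2=F(\C^*,U)\ge F(\hat\C,U)$.
Apply the projector $\I_n-Q_{\hat\C}$ to $V=U(U^TV)+R$.
Since $\|U^TV\|_2\le1$,
\[
\sqrt{F(\hat\C,V)}\le\sqrt{F(\hat\C,U)}+\|R\|_F\le2\|R\|_F .
\]
For $i\le k<j$, the eigenvector equations give $\hat p_j^T\Delta v_i=(\hat\gamma_j-\gamma_i)\,\hat p_j^Tv_i$, and $\gamma_i-\hat\gamma_j\ge\delta$ by condition 3.
Squaring and summing,
\[
\delta^2\|R\|_F^2=\delta^2\sum_{i\le k<j}(\hat p_j^Tv_i)^2\le\sum_{i\le k<j}(\hat p_j^T\Delta v_i)^2\le\|\Delta V\|_F^2 .
\]
Together, the two displays prove~\eqref{eq:det}.

\medskip\noindent\textbf{Sums of independent vectors.}
We use the following inequality from~\cite{ps} and include a proof.

\begin{lemma}\label{lem:cosh}
Let $X_1,\dots,X_s$ be independent copies of a mean-zero random vector $X$ in a Euclidean space, with $\E e^{\|X\|}<\infty$. Then
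\[
\E\cosh\|X_1+\dots+X_s\|\le\Big(\E\big[e^{\|X\|}-\|X\|\big]\Big)^s .
\]
\end{lemma}

\noindent
To see this, fix vectors $w,h$ of norms $a,b$, and write $\langle w,h\rangle=\tau ab$ with $|\tau|\le1$.
Then
\[
\|w+h\|^2=\tfrac{1+\tau}2(a+b)^2+\tfrac{1-\tau}2(a-b)^2 .
\]
The function $\cosh\sqrt u=\sum_{m\ge0}u^m/(2m)!$ is convex for $u\ge0$, so
\[
\cosh\|w+h\|\le\cosh a\cosh b+\tau\sinh a\sinh b\le(e^b-b)\cosh a+\tau b\sinh a .
\]
The second step is the inequality $\tau\sinh a\le\cosh a$, multiplied by $\sinh b-b\ge0$.
The last term equals $\langle w,h\rangle\sinh(a)/a$, or zero if $a=0$, and is thus linear in $h$.
For $w=X_1+\dots+X_{\ell-1}$ and $h=X_\ell$, it vanishes when we average over $X_\ell$.
The lemma follows by induction on $\ell$.

\medskip\noindent\textbf{The size of $\Delta V$.}
Let $Z=yy^TV$ and $X=Z-\E Z$, so that $\Delta V$ is the average of $s$ independent copies of $X$.
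Put $B=K\Tr(\Sigma)=Kr\gamma_1$ and $\sigma^2=Bk\gamma_1$.
Condition 2 gives $\|Z\|_F=\|y\|_2\|V^Ty\|_2\le B$.
Hence $\|X\|_F\le2B$, and
\[
\E\|X\|_F^2\le\E\|Z\|_F^2\le B\,\E\|V^Ty\|_2^2=B(\gamma_1+\dots+\gamma_k)\le\sigma^2 .
\]
As $e^u-u\le1+u^2$ for $u\in[0,1]$, we obtain
\begin{equation}\label{eq:mgf}
\E\big[e^{\theta\|X\|_F}-\theta\|X\|_F\big]\le1+\theta^2\sigma^2\qquad\text{for }0\le\theta\le\frac1{2B}.
\end{equation}
Set $t=2\sigma\sqrt{\log(2/c)/s}$, so that the right-hand side of~\eqref{eq:main} is $2t/\delta$.
If $t>k\gamma_1$, then~\eqref{eq:main} is trivial, because $\delta\le\gamma_1$ and $F(\hat\C,V)\le\|V\|_F^2=k$.
Otherwise $\theta=t/(2\sigma^2)$ is at most $1/(2B)$.
Markov's inequality, Lemma~\ref{lem:cosh} for $\theta X$, and~\eqref{eq:mgf} then yield
\[
\mathbb P\big(\|\Delta V\|_F\ge t\big)\le\frac{(1+\theta^2\sigma^2)^s}{\cosh(s\theta t)}\le2e^{s\theta^2\sigma^2-s\theta t}=2e^{-st^2/(4\sigma^2)}=c .
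\]
Outside this event, \eqref{eq:det} gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:gauss}

\textit{Proposition~\ref{prop:gauss}: For the Gaussian signal~\eqref{eq:model}, Theorem~\ref{thm:main} holds with $K=10$ and without condition 2.}

\begin{proof}
We keep the notation above and write $T=\Tr(\Sigma)$.
Condition 2 served only to establish~\eqref{eq:mgf}, so it suffices to verify~\eqref{eq:mgf} with $B=10T$ and $\sigma^2=10Tk\gamma_1$.

If $g$ is a nonzero centered Gaussian vector, then $\|g\|_2^2/\E\|g\|_2^2$ is a convex combination of squared standard normal variables.
For integers $p\ge2$, Jensen's inequality therefore gives
\[
\E\|g\|_2^{2p}\le(2p-1)!!\,\big(\E\|g\|_2^2\big)^p\le2^{p-1}p!\,\big(\E\|g\|_2^2\big)^p .
\]
We apply this to $g=y$ and to $g=V^Ty$.
Since $\|Z\|_F^p\le\|y\|_2^{2p-2}\|V^Ty\|_2^2$, the inequalities of Minkowski and H\"older yield
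\[
\E\|X\|_F^p\le2^p\,\E\|Z\|_F^p
\le2^p\big(\E\|y\|_2^{2p}\big)^{1-1/p}\big(\E\|V^Ty\|_2^{2p}\big)^{1/p}
\le2\,p!\,(4T)^{p-1}k\gamma_1 .
\]
For $0\le\theta\le1/(20T)$, summing the exponential series gives
\[
\E\big[e^{\theta\|X\|_F}-\theta\|X\|_F\big]
\le1+2k\gamma_1\sum_{p\ge2}\theta^p(4T)^{p-1}
=1+\frac{8\theta^2Tk\gamma_1}{1-4\theta T}\le1+\theta^2\sigma^2 .
\]
This is~\eqref{eq:mgf}.
\end{proof}

\end{document}
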